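# Abundance of Support Vectors in Gaussian Mixtures: A Short Proof via Convex Hulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Thrampoulidis proved that, for a sufficiently overparameterized Gaussian mixture, every training point is a support vector, so that the max-margin classifier equals the min-norm interpolator. Existing proofs estimate the inverse of a random Gram matrix. We give a one-page proof that inverts no matrix and uses no random matrix theory. Its only probabilistic estimates are the tail bound for one normal variable and Chebyshev's inequality. The argument proves their anisotropic and isotropic theorems at once, with explicit constants and a weaker anisotropic hypothesis. Short related arguments recover their interpolation theorem for noisy labels and their risk bounds for balanced and isotropic spectra.

## 1 Introduction

### 1.1 Motivation

Models that fit their training data exactly can still predict well. Bartlett et al. [3] explained this for linear regression, where the estimator has a closed form. The hard-margin support vector machine (SVM) has no such formula. However, Muthukumar et al. [11] found that in high dimensions it often coincides with the min-norm interpolator, and their conditions were sharpened in [8, 2].

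Wang and Thrampoulidis [14] established this coincidence for the Gaussian mixture model (GMM) and based their study of benign overfitting on it. Their proof checks that

$$y_i\,e_i^T(XX^T)^{-1}y>0\quad\text{for all } i, \tag{1}$$

where $X$ is the feature matrix and $y$ the label vector. The later proofs in [5, 10] start from the same criterion. Checking it is laborious, because the labels, the mean and the noise all enter $XX^T$. This prompts two questions. *Can the inverse Gram matrix be avoided? Can one argument handle both general and isotropic covariances, with no loss in the constants?*

### 1.2 Contributions and novelty

Both answers are positive.

*(i) Abundance of support vectors (Section 3).* Our main result is a short proof of Theorems 1 and 2 of [14] at full strength, including their numerical constants 72 and 10.

*(ii) Classification error (Section 4).* We obtain Theorems 3 and 4 of [14] by comparing the ridge estimator with the sample average.

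*(iii) Noisy labels (Section 5).* A small change to the main proof gives Theorem 6 of [14], for general covariance and any flip probability.

The main idea is to leave one point out and work in the *convex* hull of the others. On that hull, the interaction with the mean is bounded by a maximum of $n$ scalar Gaussians, so the dual coefficients never have to be computed. It remains to show that the convex hull of the noise stays far from the origin. This reduces to bounding the length of one Gaussian vector.

The closest result is due to Minsker, Ndaoud and Shen [10], who already reached conditions of the order we obtain, with unspecified constants. The closest method is the leave-one-out argument of Hsu, Muthukumar and Xu [8] for centered features. Our contribution is the proof, which Section 7 compares with these works.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{conv}$ for the convex hull and $\mathbf 1$ for the all-ones vector. Logarithms are natural. The standard normal tail is $\bar\Phi$, and $\bar\Phi(t)\le\frac12e^{-t^2/2}$ for $t\ge0$.

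## 2 Learning model

### 2.1 Data model

We observe $n$ independent pairs $(x_i,y_i)\in\mathbb R^p\times\{\pm1\}$ with

$$x_i=y_i\eta+\xi_i,\qquad \xi_i\sim\mathcal N(0,\Sigma).$$

The noise is independent of the labels, and the class probabilities are arbitrary. The eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$ of $\Sigma$ form the vector $\lambda$. We set

$$\sigma^2=\eta^T\Sigma\eta,\qquad \Lambda=\|\lambda\|_1-(n-1)\lambda_1 .$$

We work with the signed points

$$z_i=y_ix_i=\eta+q_i,\qquad q_i=y_i\xi_i .$$

By symmetry, the $q_i$ are independent $\mathcal N(0,\Sigma)$ vectors. The hypotheses of each theorem below force $p>n$, so the $z_i$ are almost surely linearly independent.

### 2.2 Training algorithm

The SVM solution $\hat\eta_{\rm SVM}$ is the shortest $w$ with $z_i^Tw\ge1$ for all $i$. The min-norm interpolator $\hat\eta_{\rm LS}$ is the shortest $w$ with $z_i^Tw=1$, that is, $x_i^Tw=y_i$, for all $i$. We say that the SVM *interpolates* if all its constraints are tight. In that case $\hat\eta_{\rm SVM}=\hat\eta_{\rm LS}$.

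For $\tau\ge0$, the ridge estimator is $\hat\eta_\tau=X^T(XX^T+\tau I)^{-1}y$, where $X$ has rows $x_i^T$. In particular, $\hat\eta_0=\hat\eta_{\rm LS}$.

### 2.3 Classification error

For a fresh sample, $y\,w^Tx\sim\mathcal N(w^T\eta,\,w^T\Sigma w)$. Hence, if $w^T\eta>0$, the error probability satisfies

$$\mathcal R(w)=\mathbb P(y\,w^Tx<0)\le\exp\Big(-\frac{(w^T\eta)^2}{2\,w^T\Sigma w}\Big). \tag{2}$$

## 3 Link between SVM and linear interpolation

**Theorem 1.** *Let $n\ge2$, and suppose that*

$$\|\lambda\|_1\ge(10\,n\log n+n-1)\,\lambda_1, \tag{3}$$

$$\|\lambda\|_1\ge 88\,n\sqrt{\log n}\;\sigma. \tag{4}$$

*Then the SVM interpolates with probability at least $1-3/n$.*

Condition (3) asks for enough effective dimensions, and (4) limits the signal strength. Both interpolation theorems of [14] for clean labels are special cases.

**Corollary 1.1** ([14, Theorems 1 and 2]). *Let $C_1=88$ and $C_2=3$. The SVM interpolates with probability at least $1-C_2/n$ in each of the following cases:*

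*(a) $\|\lambda\|_1>72\big(\|\lambda\|_2\,n\sqrt{\log n}+\lambda_1 n^{3/2}\log n+1\big)$ and $\|\lambda\|_1>C_1n\sqrt{\log(2n)}\,\sigma$;*

*(b) $\Sigma=I$, $p>10n\log n+n-1$ and $p>C_1n\sqrt{\log(2n)}\,\|\eta\|$.*

Indeed, the claim is vacuous for $n=1$. For $n\ge2$, the second hypothesis in each case gives (4). The first hypothesis in (b) is (3) for $\Sigma=I$. The first in (a) gives (3) because $n-1\le n\log n$.

## 4 Classification error

As in [14], we call $\Sigma$ *balanced* if $bn\lambda_1\le\|\lambda\|_1-\lambda_1$ for a constant $b>1$.

**Theorem 2.** *Let $\Sigma$ be balanced. There is a constant $C>1$, depending only on $b$, such that the following holds with probability at least $1-4e^{-n/C}$. For every $\tau\ge0$ with*

$$M_\tau:=\|\eta\|^2-\frac{Cn\sigma^2}{\tau+\|\lambda\|_1}-C\sigma>0,$$

*we have $\hat\eta_\tau^T\eta>0$ and*

$$\mathcal R(\hat\eta_\tau)\le\exp\bigg(-\frac{M_\tau^2}{C\big(\sigma^2+\lambda_1^2+\|\lambda\|_2^2/n\big)}\bigg). \tag{5}$$

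This contains [14, Theorem 3], since $\lambda_1^2+\|\lambda\|_2^2/n\le2\|\lambda\|_2^2$. The failure probability is at most $\delta$ whenever $\delta\le1/2$ and $n\ge3C\log(1/\delta)$.

It also contains [14, Theorem 4]. For $\Sigma=I$, take $b=2$ and $p\ge3Cn$. Then

$$M_0\ge\tfrac12\|\eta\|\big((1-n/p)\|\eta\|-2C\big),$$

and the denominator in (5) is at most $2C(\|\eta\|^2+p/n)$.

Finally, (3) implies that $\Sigma$ is balanced with $b=2$. So under (3) and (4), the bound for $\tau=0$ applies to the SVM, at an extra cost of $3/n$ in probability. Bounds with the denominator in (5) were previously obtained in [5, 10].

## 5 Noisy GMM: interpolation

Now suppose that the SVM is trained on the labels $s_iy_i$, where $s_i\in\{\pm1\}$. We assume only that $(y_i,s_i)_{i\le n}$ is independent of $(\xi_i)_{i\le n}$.

**Theorem 3.** *Let $n\ge2$. Suppose that (3) holds and that*

$$\|\lambda\|_1\ge176\,n\sqrt{\log n}\;\sigma+6n\|\eta\|^2. \tag{6}$$

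*Then the SVM interpolates the corrupted labels with probability at least $1-3/n$.*

Taking $\Sigma=I$ and independent flips gives [14, Theorem 6].

## 6 Proofs

This section contains the entire proof of Theorem 1. Theorems 2 and 3 are proved in the appendices.

### 6.1 Reduction to convex hulls

Let $m_i$ be the point of $\operatorname{conv}\{z_j:j\ne i\}$ nearest to the origin.

**Lemma 1.** *If $z_i^Tm_i\le\|m_i\|^2$ for every $i$, then the SVM interpolates.*

*Proof.* Let $m=\sum_ja_jz_j$ be the point of $\operatorname{conv}\{z_1,\dots,z_n\}$ nearest to the origin. It is nonzero by linear independence. Moving from $m$ towards $z_j$ cannot decrease the norm, so $z_j^Tm\ge\|m\|^2$ for all $j$. Thus $m/\|m\|^2$ is feasible for the SVM. Every feasible $w$ has $w^Tm\ge1$ and hence $\|w\|\ge1/\|m\|$. Therefore $\hat\eta_{\rm SVM}=m/\|m\|^2$.

Suppose constraint $i$ is slack, so that $z_i^Tm>\|m\|^2$. Since $\sum_ja_jz_j^Tm=\|m\|^2$, we must have $a_i=0$. Then $m=m_i$, which contradicts the hypothesis. ∎

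**Lemma 2.** *Let $\Lambda>0$. With probability at least $1-8\lambda_1/\Lambda$, every $v\in\operatorname{conv}\{q_1,\dots,q_n\}$ satisfies $\|v\|^2\ge\Lambda/(2n)$.*

*Proof.* Let $\bar q=\frac1n\sum_jq_j$. The residuals $q_j-\bar q$ span a space of dimension at most $n-1$. Let $P$ be the orthogonal projection onto its orthogonal complement. Every $v$ in the hull has $Pv=P\bar q$, so $\|v\|\ge\|P\bar q\|$.

The mean $\bar q$ is independent of the residuals, because they are jointly Gaussian and uncorrelated. So, conditionally on $P$, we have $\sqrt n\,P\bar q\sim\mathcal N(0,P\Sigma P)$. The squared norm of this vector has mean

$$\mu=\operatorname{tr}\Sigma-\operatorname{tr}\big((I-P)\Sigma\big)\ge\Lambda$$

and variance $2\operatorname{tr}\big((P\Sigma P)^2\big)\le2\lambda_1\mu$. By Chebyshev's inequality, it falls below $\mu/2$ with probability at most $8\lambda_1/\mu\le8\lambda_1/\Lambda$. ∎

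### 6.2 Proof of Theorem 1

Write $m_i=\eta+v_i$. Then $v_i$ lies in $\operatorname{conv}\{q_j:j\neq i\}$ and is independent of $q_i$. Given $v_i$, the variable $q_i^Tv_i$ is centered normal with variance at most $\lambda_1\|v_i\|^2$. Also, $q_i^T\eta\sim\mathcal N(0,\sigma^2)$.

Put $t=2\sqrt{\log n}$. Outside an event of probability at most $3n\bar\Phi(t)\le 3/(2n)$,

$$q_i^Tv_i\le t\sqrt{\lambda_1}\,\|v_i\|\quad\text{and}\quad|q_i^T\eta|\le t\sigma\qquad\text{for all }i. \tag{7}$$

By convexity, (7) also gives $|v_i^T\eta|\le t\sigma$. Hence

$$\|m_i\|^2-z_i^Tm_i=(v_i-q_i)^T(v_i+\eta)\ \ge\ \|v_i\|^2-t\sqrt{\lambda_1}\,\|v_i\|-2t\sigma. \tag{8}$$

It remains to insert the hypotheses. Condition (3) says that $\Lambda\ge10\lambda_1n\log n$. Since $n-1\le n\log n$, it follows that $\|\lambda\|_1\le1.1\Lambda$. Then (4) gives $\Lambda\ge80\,n\sqrt{\log n}\,\sigma$. By Lemma 2, outside a further event of probability at most $0.8/(n\log n)\le3/(2n)$,

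$$\|v_i\|^2\ge\frac{\Lambda}{2n}\ge\max\Big\{\frac54t^2\lambda_1,\ 20\,t\sigma\Big\}\qquad\text{for all }i.$$

The right side of (8) is therefore at least $\big(1-\sqrt{4/5}-\tfrac1{10}\big)\|v_i\|^2>0$. Lemma 1 finishes the proof. ∎

## 7 Discussion

### 7.1 Comparison to previous proofs

**Wang and Thrampoulidis [14].** Their proof applies a rank-three Woodbury identity to (1) and then bounds five kinds of quadratic forms in the inverse Gram matrix of the noise. It imports eigenvalue bounds from [3] and an operator-norm bound from [11]. The isotropic case needs an additional inverse-Wishart estimate. None of these steps occurs in Section 6. Their two hypotheses correspond to the two negative terms in (8). No condition on $\|\eta\|^2$ arises because $\eta$ cancels in $m_i-z_i$.

**Cao, Gu and Belkin [5].** They verify (1) using Gram matrix concentration and a polarization identity. Their spectral condition is $\|\lambda\|_1\ge C\max\{n^{3/2}\lambda_1,\,n\|\lambda\|_2\}$, which requires $p$ to be at least of order $n^2$ when $\Sigma=I$.

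**Minsker, Ndaoud and Shen [10].** They also work from (1). Up to the values of the constants, their result contains Theorem 1, and it allows some large eigenvalues as well. Since their constants are unspecified, it does not yield the constant 10 in Corollary 1.1(b).

**Hashimoto, Volgushev and Zwiernik [7].** They treat heavy tails and label noise, using operator-norm control of a normalized Gram matrix.

The last three papers allow non-Gaussian noise, whereas we work in the Gaussian model of [14].

### 7.2 Origins of the ingredients

Lemma 1 combines two classical facts: the nearest-point description of the SVM [4], and the invariance of the SVM under deletion of a non-support vector [13]. It is a convex counterpart of the leave-one-out criterion in [8, Lemma 1], which Ardeshir, Sanford and Hsu [2, Proposition 1] expressed through affine hulls. The distinction matters for mixtures. Affine coefficients may be large or negative, so for an affine hull the bound on $v_i^T\eta$ would not follow from (7).

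Tsigler et al. [12] use the fact that $\eta$ translates the affine hull of the signed points. They also give the variational description used in Appendix A, for $\tau=0$. The vector $P\bar q$ in Lemma 2 is a one-sample analogue of the maximal data piling direction of Ahn and Marron [1]. To our knowledge, what is new is the combination of Lemma 2 with (8), which removes the Gram matrix from the problem.

## 8 Future work

We have not revisited the bi-level and noisy-label risk bounds of [14, Theorems 5 and 7], and it would be useful to have equally short proofs of them. Another direction is non-Gaussian noise. Inequality (7) needs only sub-Gaussian marginals, so the task there is to find an elementary substitute for Lemma 2.

## Appendix A. Proof of Theorem 2

This appendix uses one standard random matrix bound, which Theorems 1 and 3 do not need. Let $G$ have $n$ independent rows distributed as $g\sim\mathcal N(0,S)$, and let $s$ be the largest eigenvalue of $S$. The Chevet–Gordon inequalities and Gaussian concentration ([6]; [9, Chapter 3]) state that, for $r>0$, each of

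$$\min_{\|u\|=1}\|G^Tu\|\ge\mathbb E\|g\|-\sqrt s\,(\sqrt n+r),\qquad \max_{\|u\|=1}\|G^Tu\|\le\mathbb E\|g\|+\sqrt s\,(\sqrt n+r) \tag{9}$$

holds with probability at least $1-e^{-r^2/2}$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|g\|\le s$, so $\sqrt{\operatorname{tr}S-s}\le\mathbb E\|g\|\le\sqrt{\operatorname{tr}S}$.

Write $L=\|\lambda\|_1$ and $T=\tau+L$. Let $Q$ have rows $q_i^T$, and put $d=Q\eta$. The constant $c\in(0,1]$ and the constants implicit in $\lesssim$ depend only on $b$.

**The good event.** Set $\theta=\min\{1,(\sqrt b-1)/2\}$. Balancedness gives $n\lambda_1\le L$ and

$$\sqrt{L-\lambda_1}-(1+\theta)\sqrt{n\lambda_1}\ \ge\ \Big(1-\frac{1+\theta}{\sqrt b}\Big)\sqrt{L/2}.$$

Apply (9) with $r=\theta\sqrt n$ to $Q$, $Q\Sigma^{1/2}$ and $d$. With probability at least $1-4e^{-\theta^2n/2}$, all unit vectors $u$ satisfy

$$cL\le\|Q^Tu\|^2\le9L,\qquad \|\Sigma^{1/2}Q^Tu\|\le\|\lambda\|_2+2\sqrt n\,\lambda_1,\qquad |d^Tu|\le3\sqrt n\,\sigma. \tag{10}$$

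We work on this event, which does not depend on $\tau$.

**Comparison with the average.** Let $Z=\mathbf 1\eta^T+Q$ and $K=ZZ^T+\tau I$. Since $Z=\operatorname{diag}(y)X$, we have $\hat\eta_\tau=Z^TK^{-1}\mathbf 1$. Thus $\hat\eta_\tau$ is a positive multiple of

$$w=Z^Ta=\eta+Q^Ta,\qquad a=\frac{K^{-1}\mathbf 1}{\mathbf 1^TK^{-1}\mathbf 1}.$$

Among vectors whose entries sum to one, $a$ minimizes

$$a^TKa=\|\eta\|^2+2d^Ta+\|Q^Ta\|^2+\tau\|a\|^2 .$$

Compare $a$ with $\mathbf 1/n$. The term $\|\eta\|^2$ cancels, and (10) gives

$$cT\|a\|^2-6\sqrt n\,\sigma\|a\|\le 9T/n+6\sigma .$$

With $h=\sqrt n\,\|a\|$ and $\kappa=n\sigma/T$, this reads $ch^2-6\kappa h\le9+6\kappa$. Hence $h\lesssim1+\kappa$.

**The risk.** By (10),

$$\big|w^T\eta-\|\eta\|^2\big|=|d^Ta|\le3\sigma h\lesssim\sigma+n\sigma^2/T .$$

Next put $B=\|\lambda\|_2/\sqrt n+2\lambda_1$. Since $\|\lambda\|_2^2\le\lambda_1L\le L^2/n$, we have $B\le3L/n$, and so $B\kappa\le3\sigma$. Using (10) again,

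$$\sqrt{w^T\Sigma w}\le\sigma+Bh\lesssim\sigma+B .$$

Inserting these two estimates into (2) proves the theorem. ∎

## Appendix B. Proof of Theorem 3

Condition on all $y_i$ and $s_i$. The signed points are now $z_i=s_iy_ix_i=s_i\eta+q_i$, where the $q_i=s_iy_i\xi_i$ are independent $\mathcal N(0,\Sigma)$ vectors. Lemmas 1 and 2 apply unchanged.

Write $m_i=\sum_{j\ne i}a_jz_j$. The convex weights are unique, by linear independence, and do not depend on $q_i$. Thus $m_i=\alpha_i\eta+v_i$, where

$$\alpha_i=\sum_{j\ne i}a_js_j\in[-1,1],\qquad v_i=\sum_{j\ne i}a_jq_j,$$

and $v_i$ is independent of $q_i$. As in Section 6.2, with probability at least $1-3/n$, both (7) and $\|v_i\|^2\ge\Lambda/(2n)$ hold for all $i$. On this event,

$$
\begin{aligned}
\|m_i\|^2-z_i^Tm_i
&=\|v_i\|^2-q_i^Tv_i+(2\alpha_i-s_i)\,v_i^T\eta-\alpha_i\,q_i^T\eta+\alpha_i(\alpha_i-s_i)\|\eta\|^2\\
&\ge\|v_i\|^2-t\sqrt{\lambda_1}\,\|v_i\|-4t\sigma-\tfrac14\|\eta\|^2 .
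\end{aligned}
$$

Condition (3) again gives $t\sqrt{\lambda_1}\le\sqrt{4/5}\,\|v_i\|$ and $\|\lambda\|_1\le1.1\Lambda$. By (6),

$$4t\sigma+\tfrac14\|\eta\|^2\le\frac{\|\lambda\|_1}{22n}\le\frac{\Lambda}{20n}\le\frac{\|v_i\|^2}{10}.$$

Therefore $\|m_i\|^2-z_i^Tm_i>0$ for every $i$, and Lemma 1 shows that the SVM interpolates. ∎
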